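# Tight Bounds for Deterministic Two-Facility Location Games with Triple Preferences and Minimum Distance Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two facilities must be placed in $[0,1]$ at distance at least $d$, so as to maximize the social utility of agents with private locations. Han, Liu and Fang studied this problem when it is publicly known which facilities each agent dislikes. We determine how far deterministic strategyproof mechanisms can go under *triple preferences*, where an agent may also like a facility. A facility at distance $r$ gives her utility $r$ if she dislikes it, $1-r$ if she likes it, and $0$ if it does not affect her.

With public preferences, the optimal approximation ratio is $3$ for every $d$. With private preferences, the optimal ratio is exactly $\frac{3-d}{1-d}$ for $d\le\frac{7-\sqrt{41}}2$, then $\frac{9+\sqrt{41}}4\approx3.851$ up to $d=\frac{\sqrt{41}-5}2$, and $\frac5{2-d}$ beyond that. We also consider private preferences when a facility that does not affect an agent gives her utility $1$. There we obtain a group strategyproof ratio of at most $3$ for every $d$, and the exact optimum $\frac3{2-d}$ for $d>\frac12$.

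**Keywords:** Facility location game · Mechanism design · Strategyproof · Triple preferences · Minimum distance constraint

## 1 Introduction

In a facility location game, a planner chooses sites for public facilities using information supplied by the people who live with the result. These agents may lie to obtain better sites, so the planner looks for a strategyproof mechanism. Such a mechanism usually cannot be optimal. Following Procaccia and Tennenholtz [10], its loss is measured by the approximation ratio.

Han, Liu and Fang [6] considered two obnoxious facilities that must be at distance at least $d$. Each agent has a public *optional preference*, which says which facilities she wants to avoid. They gave deterministic mechanisms with ratio at most $4$ for $d=0$ and at most $8$ for general $d$, and a lower bound of $2$. Results in [5, 8] imply that the correct value is $3$ for every $d$. In that model, therefore, the distance constraint has no effect on the optimal deterministic ratio.

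Han, Liu and Fang also proposed studying triple preferences and private preferences. For an example with both features, consider a stadium and a concert hall that must be kept apart for crowd control. Each venue attracts some residents, annoys others and is irrelevant to the rest, and the planner cannot tell who is who. We show that the ratio $3$ survives either extension alone. Under both together it fails for every $d>0$, and we find the exact ratio that replaces it.

### 1.1 Our Results

All results concern deterministic mechanisms and the social utility objective. Ratios are worst cases over all numbers of agents. Except in Theorem 3, a facility that does not affect an agent gives her utility $0$, as in [6].

Let $\lambda^*=\frac{\sqrt{41}-5}{2}\approx0.702$ be the positive solution of $1+\frac2\lambda=\frac5{2-\lambda}$, and define

$$
\rho(d)=\begin{cases}\dfrac{3-d}{1-d}, & 0\le d\le 1-\lambda^*,\\[2mm] \dfrac{9+\sqrt{41}}4, & 1-\lambda^*\le d\le\lambda^*,\\[2mm] \dfrac5{2-d}, & \lambda^*\le d\le1.\end{cases}
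$$

In Section 3, preferences are public. We give a group strategyproof mechanism (Mechanism 1) with ratio $3$ for triple preferences and every $d$. This is optimal.

In Section 4, preferences are private. Our main result (Theorem 2) is that the optimal ratio for triple preferences is exactly $\rho(d)$. The first piece of $\rho$ is attained by a separate vote on each facility (Mechanism 2). The other two are attained by a single group strategyproof vote (Mechanism 3). The lower bound holds for all deterministic strategyproof mechanisms, with no assumption of anonymity or finite range.

**Table 1.** Optimal deterministic ratios for every $d\in[0,1]$. Locations are private throughout.

| Preferences | Optional | Triple |
|---|---|---|
| Public | $3$ (implied by [5, 8]) | $3$ (Theorem 1) |
| Private | $3$ (Corollary 1) | $\rho(d)$ (Theorem 2) |

Section 4.3 treats private triple preferences when a facility that does not affect an agent gives her utility $1$. The optimal ratio is then $\frac3{2-d}$ for $d>\frac12$. For $d\le\frac12$ we prove only an upper bound, $\frac{3+\sqrt3}2\approx2.366$.

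### 1.2 Related Work

Cheng et al. [4] showed that a majority vote between the endpoints is a $3$-approximation for one obnoxious facility. Feigenbaum and Sethuraman [5], building on Ibara and Nagamochi [7], proved that this is optimal.

**Facility Location Games with Optional or Triple Preferences.** A single facility that some agents like and others dislike was studied in [5] and by Zou and Li [12]. The optimal deterministic ratio remains $3$ [5]. Anastasiadis and Deligkas [2] considered triple preferences over several facilities, with utility $1$ for a facility that does not affect the agent.

Kanellopoulos and Voudouris [8] obtained ratio $3$ for two obnoxious facilities with public optional preferences and arbitrary candidate sites on a line. Their mechanism uses only the two extreme sites, so it also applies to the model of [6].

**Facility Location Games with Distance Constraints.** Xu et al. [11] studied several games with a minimum distance constraint. For private locations and triple preferences, they gave a deterministic group strategyproof $4$-approximation. We understand their bound to use the normalization of [2], under which Theorem 3 improves it for every $d$.

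The closest works to ours are [5, 6, 8, 11]. To our knowledge, no tight bound for triple preferences under a general minimum distance constraint was previously known. We borrow three ideas:

1. Lemma 1 is the partial group strategyproofness of Lu et al. [9].
2. Lemma 3 is a dictatorship result in the style of Gibbard and Satterthwaite, proved with option sets as in Barberà and Peleg [3]. For finitely many alternatives, combining all single-peaked and single-dipped orders is known to force dictatorship [1]. We need a version for Euclidean preferences and an arbitrary range.
3. Lemma 5 adapts the two-group lower bound argument used for one facility [5].

## 2 Preliminaries

The agents are $N=\{1,\dots,n\}$ and the facilities are $F_1,F_2$. The *type* of agent $i$ is $(x_i,p_i)$, where $x_i\in[0,1]$ and $p_i\in\{-1,0,1\}^2\setminus\{(0,0)\}$. The values $p_{ij}=1,-1,0$ mean that she dislikes, likes, or is unaffected by $F_j$, respectively. Optional preferences are the case $p_i\in\{0,1\}^2$.

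A facility profile $\mathbf y\in[0,1]^2$ is *feasible* if $|y_1-y_2|\ge d$. The utility of a type $\theta=(x,p)$ is

$$u_\theta(\mathbf y)=v_{p_1}(x,y_1)+v_{p_2}(x,y_2),$$

where $v_1(x,y)=|x-y|$, $v_{-1}(x,y)=1-|x-y|$ and $v_0=0$. We write $u_i$ for the utility of agent $i$.

An instance $\mathbf c$ lists the types. The social utility $SU(\mathbf y)$ is the sum of the agents' utilities, and $OPT(\mathbf c)$ is its maximum over feasible profiles. Since $SU(0,1)+SU(1,0)\ge n$,

$$OPT(\mathbf c)\ge n/2. \tag{1}$$

A mechanism maps each reported instance to a feasible profile. Its *approximation ratio* is the supremum of $OPT/SU$ over all instances. It is *strategyproof* if no agent can strictly gain by misreporting. It is *group strategyproof* if no coalition can misreport so that all its members strictly gain. In the *public setting* only locations can be misreported, and in the *private setting* whole types can.

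We name three kinds of types.

- $D_j(x)$ is located at $x$, dislikes $F_j$, and is unaffected by the other facility.
- $L_j(x)$ is located at $x$, likes $F_j$, and is unaffected by the other facility.
- $M(x)=(x,(1,-1))$ and $\overline M(x)=(x,(-1,1))$ are the *mixed* types. Their utilities are $1\pm(|x-y_1|-|x-y_2|)$, which sum to $2$.

Once the reports outside a set $S\subseteq N$ are fixed, the *options* of $S$ are the outputs that its members can obtain by some joint report.

**Lemma 1.** *Let the mechanism be strategyproof in the private setting. If all members of $S$ report $\theta$, the output maximizes $u_\theta$ among the options of $S$.*

*Proof.* Start from any joint report of $S$ and change the members' reports to $\theta$ one at a time. By strategyproofness, no step decreases $u_\theta$. ∎

**Lemma 2.** *Let $d\ge\frac12$, $t=\frac{1-d}2$ and $x\le\frac12$. If $z$ is a coordinate of a feasible profile, then $v_{-1}(x,z)\le v_{-1}(x,t)+t$.*

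*Proof.* We need $|x-z|\ge|x-t|-t$. The right side is nonpositive if $x\le2t$, and equals $x-2t$ otherwise. Feasibility gives $z\in[0,2t]\cup[1-2t,1]$. So in the second case $|x-z|\ge\min\{x-2t,\,1-2t-x\}=x-2t$. ∎

## 3 Public setting

In this section we show that ratio $3$ is attainable for triple preferences. The mechanism holds one weighted vote, after moving a facility slightly inward if more voters like it than dislike it.

**Mechanism 1.** Let $V=\{i:p_{i1}\ne p_{i2}\}$ and $\tau=\min\{\frac18,\frac{1-d}2\}$. Set $t_j=0$ if $\sum_{i\in V}p_{ij}\ge0$, and $t_j=\tau$ otherwise. Let

$$\mathbf o=(t_1,1-t_2),\qquad\mathbf o'=(1-t_1,t_2).$$

Give each $i\in V$ the weight $w_i=\sum_j|p_{ij}|(1-2t_j)$. Let $\sigma_i=1$ if she weakly prefers $\mathbf o$ to $\mathbf o'$, and $\sigma_i=-1$ otherwise. Output $\mathbf o$ if $\sum_{i\in V}w_i\sigma_i\ge0$, and $\mathbf o'$ otherwise.

**Theorem 1.** *In the public setting, for every $d\in[0,1]$, Mechanism 1 is group strategyproof and has ratio $3$. No deterministic strategyproof mechanism has a smaller ratio, even for optional preferences.*

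*Proof.* Both profiles are feasible, and they and the weights depend only on public data. If all members of a coalition strictly gain, they all strictly prefer the rejected profile. Those in $V$ already vote for it and the others have no vote, so they cannot change the output.

For the ratio, fix a feasible $\mathbf z$. If the output is $\mathbf o'$, reflect the interval and negate every $\sigma_i$. We may thus assume that the output is $\mathbf o$, that $\sum w_i\sigma_i\ge0$, and that each agent with $\sigma_i=1$ weakly prefers $\mathbf o$.

An agent with preference $(1,1)$ has $u_i(\mathbf o)\ge1-t_1-t_2\ge\frac34$. One with preference $(-1,-1)$ has $u_i(\mathbf o)\ge1-|t_1-t_2|\ge\frac78$. Hence $3u_i(\mathbf o)\ge2\ge u_i(\mathbf z)$ for all $i\notin V$.

Now take $i\in V$ and $j$ with $p=p_{ij}\ne0$. Put $(x,z)=(x_i,z_1)$ if $j=1$, and $(x,z)=(1-x_i,1-z_2)$ if $j=2$. In these coordinates $F_j$ is placed at $t_j$. The two terms of a mixed type always agree on which of $\mathbf o,\mathbf o'$ is better. So $\sigma_i=1$ implies $x\ge\frac12$ when $p=1$, and $x\le\frac12$ when $p=-1$. We claim that

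$$s:=3v_p(x,t_j)-v_p(x,z)\ \ge\ \sigma_i(1-2t_j)+p\,r_j, \tag{2}$$

where $r_j=\min\{z,1-z\}$ if $\sum_{k\in V}p_{kj}\ge0$, and $r_j=-\tau$ otherwise.

Case 1. $\sum_{k\in V}p_{kj}\ge0$, so $t_j=0$.

- If $\sigma_i=-1$, then $s\ge v_p(x,0)-v_p(x,z)\ge-z\ge-1+r_j$.
- If $\sigma_i=1$ and $p=1$, then $s=3x-|x-z|\ge\frac32-|\frac12-z|=1+r_j$.
- If $\sigma_i=1$ and $p=-1$, then $s=2-3x+|x-z|\ge\frac12+|\frac12-z|=1-r_j$.

Case 2. $\sum_{k\in V}p_{kj}<0$, so $t_j=\tau$.

- If $\sigma_i=-1$ and $p=1$, then $s\ge-|z-\tau|\ge-1+\tau$.
- If $\sigma_i=-1$ and $p=-1$, then $v_p(x,\tau)\ge\tau$, so $s\ge3\tau-1$.
- If $\sigma_i=1$ and $p=1$, then $s\ge3(x-\tau)-x\ge1-3\tau$.
- If $\sigma_i=1$ and $p=-1$, then $v_p(x,\tau)\ge\frac12+\tau$. For $\tau=\frac18$ this gives $s\ge\frac78=1-\tau$. Otherwise $\tau=\frac{1-d}2$, and Lemma 2 gives $s\ge2v_p(x,\tau)-\tau\ge1-\tau$.

This proves (2). By construction $r_j\sum_{i\in V}p_{ij}\ge0$, so summing (2) gives

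$$\sum_{i\in V}\big(3u_i(\mathbf o)-u_i(\mathbf z)\big)\ge\sum_{i\in V}w_i\sigma_i+\sum_jr_j\sum_{i\in V}p_{ij}\ge0.$$

For the lower bound, give every agent the preference $(1,0)$. Then $y_1$ is a strategyproof mechanism for one obnoxious facility. The optimum equals the one-facility optimum, because the latter is attained at an endpoint. By [5, Theorem 5], no deterministic strategyproof mechanism for one obnoxious facility on an interval approximates the social utility within a ratio below $3$. ∎

**Corollary 1.** *For optional preferences in the private setting, the optimal deterministic ratio is $3$ for every $d$.*

*Proof.* With optional preferences, Mechanism 1 always compares $(0,1)$ with $(1,0)$, and every voter has weight $1$. Agents outside $V$ are indifferent between these profiles. An agent who strictly prefers the rejected profile therefore already casts the strongest possible vote for it. The lower bound carries over from Theorem 1. ∎

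## 4 Private setting

The sites and weights of Mechanism 1 depend on the triple preferences, which can now be misreported. We give two other mechanisms and prove that the better of them is optimal for every $d$.

### 4.1 Deterministic Mechanisms

**Mechanism 2** (for $d\le\frac13$). Facility $F_1$ has outer site $0$ and inner site $1-d$. Facility $F_2$ has outer site $1$ and inner site $d$. Each agent affected by $F_j$ votes for the site of $F_j$ that she prefers, choosing the outer site in a tie. Place $F_j$ at its outer site if its vote counts satisfy $(1-d)\,n_{\rm out}\ge n_{\rm in}$, and at its inner site otherwise.

**Proposition 1.** *For $d\le\frac13$, Mechanism 2 is strategyproof and has ratio at most $\frac{3-d}{1-d}$.*

*Proof.* The distance between the facilities is $1$, $d$ or $1-2d$, so the output is feasible. Utilities are additive over the facilities, and a truthful report is a best vote in both elections. Hence the mechanism is strategyproof.

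Let $\ell=1-d\ge\frac23$ and $R=1+\frac2\ell=\frac{3-d}{1-d}$. We prove the guarantee for each facility separately, and by reflection it suffices to treat $F_1$. Let $y\in\{0,\ell\}$ be its site, let $z\in[0,1]$, and put $\delta=|z-y|$. For an agent affected by $F_1$, let

$$s_i=R\,v_{p_{i1}}(x_i,y)-v_{p_{i1}}(x_i,z).$$

Always $s_i\ge-\delta$. We show that a voter for $y$ has $s_i\ge\ell\delta$ if $y=0$, and $s_i\ge\delta/\ell$ if $y=\ell$. The voting rule then gives $\sum s_i\ge0$.

Case 1. She dislikes $F_1$. Then $|x_i-y|=|x_i-\frac\ell2|+\frac\ell2$, so

$$s_i\ge1+\tfrac\ell2-|z-\tfrac\ell2|\ge\ell.$$

This suffices if $y=0$. It also suffices if $y=\ell<z$, since then $\delta/\ell\le\frac12$. If $y=\ell\ge z$, the first inequality gives $s_i\ge1\ge\delta/\ell$.

Case 2. She likes $F_1$. Then $|x_i-y|\le\frac\ell2$, using $1-\ell\le\frac\ell2$. Hence

$$s_i\ge R\left(1-\tfrac\ell2\right)-\left(1-\delta+\tfrac\ell2\right)=\tfrac2\ell-1-\ell+\delta\ge\tfrac1\ell-1+\delta\ge\tfrac\delta\ell\ge\ell\delta.\qquad∎$$

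**Mechanism 3** (with parameter $\lambda\in[\max\{d,\frac12\},1]$). Let $t=\frac{1-\lambda}2$, $\mathbf o=(t,1-t)$ and $\mathbf o'=(1-t,t)$. Output $\mathbf o$ if at least as many agents strictly prefer $\mathbf o$ as strictly prefer $\mathbf o'$. Otherwise output $\mathbf o'$.

Mechanism 3 is group strategyproof, because all agents who strictly prefer the rejected profile already vote for it. In the next proposition and in the lower bound we use

$$\lambda=\max\{d,\lambda^*\},\qquad R=\frac5{2-\lambda},\qquad\kappa=\frac{R\lambda-1}2=2-R(1-\lambda). \tag{3}$$

Since $\lambda\ge\lambda^*$, we have $R\ge1+\frac2\lambda$. Equivalently,

$$\kappa\ge\frac{1+\lambda}2,\quad\text{with equality if }\lambda=\lambda^*. \tag{4}$$

**Proposition 2.** *With $\lambda=\max\{d,\lambda^*\}$, Mechanism 3 has ratio at most $\frac5{2-\lambda}$.*

*Proof.* By symmetry, let the output be $\mathbf o$. Fix a feasible $\mathbf z$ and put $s_i=Ru_i(\mathbf o)-u_i(\mathbf z)$. By the majority rule, it suffices to show that

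$$s_i\ge\kappa\text{ if }i\text{ strictly prefers }\mathbf o,\qquad s_i\ge0\text{ if she is indifferent},\qquad s_i\ge-\kappa\text{ always}. \tag{5}$$

Case 1. Agent $i$ is affected by one facility, which by symmetry is $F_1$. By (4), $s_i\ge-|z_1-t|\ge-(1-t)\ge-\kappa$. Now suppose that she weakly prefers $\mathbf o$.

If she dislikes $F_1$, then $x_i\ge\frac12$ and $s_i\ge R(x_i-t)-x_i\ge\kappa$.

If she likes $F_1$, then $x_i\le\frac12$ and $u_i(\mathbf o)\ge\frac12+t$. Note that $R(\frac12+t)=\frac52$. For $\lambda=\lambda^*$ we get $s_i\ge\frac32>\kappa$. For $\lambda=d$, Lemma 2 gives

$$s_i\ge(R-1)\left(\tfrac12+t\right)-t=2-(1-\lambda)\ge\kappa.$$

Case 2. Agent $i$ has a mixed type. Then $u_i(\mathbf o)\ge1-\lambda$, so $s_i\ge R(1-\lambda)-2=-\kappa$. Also $u_i(\mathbf o)+u_i(\mathbf o')=2$. If she weakly prefers $\mathbf o$, it follows that $s_i\ge R-2=\kappa+1$.

Case 3. $p_{i1}=p_{i2}$. She is indifferent and $u_i(\mathbf o)\ge\lambda$, so $s_i\ge R\lambda-2=2\kappa-1\ge0$. ∎

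### 4.2 Lower Bound

For a fixed $n$, the *positions* of $F_j$ are the values that $y_j$ takes over all reported instances. The first step shows that a facility with more than two positions can be controlled by one agent. Its proof is in the appendix.

**Lemma 3.** *Suppose that $F_j$ has at least three positions under a mechanism that is strategyproof in the private setting. Then there are an agent $i$ and a position $b$ such that $y_j=b$ whenever $i$ reports $L_j(1)$.*

Suppose next that $F_j$ has exactly two positions $a<b$. Call a type *$j$-determined* if its utility for an output depends only on $y_j$, and write $u_\theta(a),u_\theta(b)$ for the two values. The types $D_j(x)$ and $L_j(x)$ are always $j$-determined.

**Lemma 4.** *Let a strategyproof mechanism have ratio less than $Q$, and let $n$ be sufficiently large. Suppose that $F_j$ has exactly two positions $a<b$. Then there is $\alpha\in[0,1]$ such that*

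$$\alpha\big(Qu_\theta(a)-u_\theta(\mathbf z)\big)\ge(1-\alpha)\big(u_\eta(\mathbf z)-Qu_\eta(a)\big), \tag{6}$$

$$(1-\alpha)\big(Qu_\eta(b)-u_\eta(\mathbf z)\big)\ge\alpha\big(u_\theta(\mathbf z)-Qu_\theta(b)\big) \tag{7}$$

*for every feasible $\mathbf z$ and all $j$-determined types $\theta,\eta$ such that $\theta$ strictly prefers $a$ and $\eta$ strictly prefers $b$.*

*Proof.* In the instance $\mathbf c_k$, let agents $1,\dots,k$ report $L_j(0)$ and let the others report $L_j(1)$. By Lemma 1, $y_j=b$ on $\mathbf c_0$ and $y_j=a$ on $\mathbf c_n$. Choose $k$ with $y_j=b$ on $\mathbf c_{k-1}$ and $y_j=a$ on $\mathbf c_k$, and set $\alpha=k/n$.

In these two instances, replace $L_j(0)$ by $\theta$ and $L_j(1)$ by $\eta$, one agent at a time. No step changes $y_j$, since otherwise one of the two types involved would gain by reporting the other. The approximation guarantee on the new $\mathbf c_k$ gives (6).

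Let $Q_0<Q$ be the ratio of the mechanism, and let $W=ku_\theta(b)+(n-k)u_\eta(b)$. The new instances differ in one agent, whose utility lies in $[0,2]$. So the guarantee on the new $\mathbf c_{k-1}$ gives $Q_0(W+2)\ge OPT(\mathbf c_k)-2$. By (1),

$$Q_0W\ge\left(1-\frac{4Q_0+4}n\right)OPT(\mathbf c_k).$$

For $n$ large in terms of $Q_0$ and $Q$, this implies $QW\ge OPT(\mathbf c_k)$, which gives (7). ∎

By continuity, (6) and (7) also hold for limits of such types. We write $x^+$ and $x^-$ for a location that tends to $x$ from the right and from the left.

**Lemma 5.** *Let a strategyproof mechanism have ratio less than $Q$. For large $n$, each $F_j$ has exactly two positions $a_j<b_j$, and $Q\ge1+\frac2{b_j-a_j}$.*

*Proof.* If $F_j$ has a single position $b$, then agents who all have type $D_j(b)$ get social utility $0$. If it has at least three, give the agent of Lemma 3 the type $L_j(1)$ and all others the type $D_j(b)$. The social utility is then at most $1$. For large $n$, both cases contradict (1) and the ratio.

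So there are two positions $a<b$. Let $\ell=b-a$ and $m=\frac{a+b}2$. Apply (6) with $\theta=D_j(m^+)$, $\eta=D_j(a)$ and $z_j=1$. Apply (7) with $\eta=D_j(m^-)$, $\theta=D_j(b)$ and $z_j=0$. This gives

$$\alpha\left(\tfrac{Q\ell}2-1+m\right)\ge(1-\alpha)(1-a),\qquad(1-\alpha)\left(\tfrac{Q\ell}2-m\right)\ge\alpha b.$$

If $Q<1+\frac2\ell$, then $\frac{Q\ell}2-1+m<b$ and $\frac{Q\ell}2-m<1-a$. Hence $\alpha b\ge(1-\alpha)(1-a)\ge\alpha b$ with at least one strict inequality, a contradiction. ∎

**Proposition 3.** *In the private setting, every deterministic strategyproof mechanism has ratio at least $\rho(d)$.*

*Proof.* Suppose that some strategyproof mechanism has ratio less than $Q$, where $Q<\rho(d)$. Take $n$ large enough for Lemmas 4 and 5. Write $\ell_j=b_j-a_j$ and $m_j=\frac{a_j+b_j}2$. With $\lambda,R,\kappa$ as in (3),

$$\rho(d)=\min\left\{1+\frac2{1-d},\,R\right\},$$

where the first term is infinite for $d=1$.

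Case 1. $(a_1,a_2)$ or $(b_1,b_2)$ is an output. By feasibility, some $a_j\ge d$ or some $b_j\le1-d$. For that $j$ we have $0<\ell_j\le1-d$. Lemma 5 gives $Q\ge1+\frac2{1-d}\ge\rho(d)$, a contradiction.

Case 2. The only outputs are $\mathbf o=(a_1,b_2)$ and $\mathbf o'=(b_1,a_2)$. Then every type is $1$-determined, so Lemma 4 with $j=1$ provides a single $\alpha$ for all types.

Since $Q<5$, Lemma 5 gives $\ell_j>\frac12$, so $a_j<\frac12<b_j$. The gaps $g=b_2-a_1$ and $g'=b_1-a_2$ therefore lie in $[d,1]$. Put

$$\ell=\frac{\ell_1+\ell_2}2=\frac{g+g'}2,\qquad\xi=\frac{m_2-m_1}2=\frac{g-g'}4.$$

Apply (6) with $\mathbf z=(1,0)$ and the following types.

- For $\theta=D_1(m_1^+)$ and $\theta=D_2(m_2^-)$, the left bracket equals $\frac{Q\ell_1}2-1+m_1$ and $\frac{Q\ell_2}2-m_2$. The average is $\frac{Q\ell-1}2-\xi$.
- For $\eta=D_1(a_1)$ and $\eta=D_2(b_2)$, the right bracket equals $1-a_1$ and $b_2$. The average is $\frac{1+g}2$.
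- The type $\eta=M(0)$ has utilities $1-g$, $1+g'$ and $2$ at $\mathbf o$, $\mathbf o'$ and $\mathbf z$. The right bracket equals $2-Q(1-g)\ge2-R(1-g)$.

Define $E(h)=\max\{\frac{1+h}2,\ 2-R(1-h)\}$. Averaging these instances of (6) gives

$$\alpha\left(\frac{Q\ell-1}2-\xi\right)\ge(1-\alpha)E(g).$$

Likewise, apply (7) with $\mathbf z=(0,1)$, $\eta\in\{D_1(m_1^-),D_2(m_2^+)\}$ and $\theta\in\{D_1(b_1),D_2(a_2),M(1)\}$. This gives

$$(1-\alpha)\left(\frac{Q\ell-1}2+\xi\right)\ge\alpha E(g').$$

Since $E>0$, we have $0<\alpha<1$ and $\frac{Q\ell-1}2>|\xi|$. Multiply the two inequalities and use $Q<R$. With $\varphi=\frac{R\ell-1}2>0$, we obtain

$$\varphi^2-\xi^2>E(g)E(g'). \tag{8}$$

We show that (8) is impossible. It is symmetric in $g$ and $g'$, so assume $g\ge g'$. Let $\beta=R(g-\lambda)$ and $\beta'=R(g'-\lambda)$. By (3), we have $\beta,\beta'\le2$ and

$$\varphi=\kappa+\frac{\beta+\beta'}4,\qquad E(g)\ge\kappa+\beta,\qquad E(g')\ge\kappa+\beta'.$$

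We also use the elementary inequality

$$\left(q+\tfrac w4\right)^2\le q(q+w)\qquad\text{for }q\ge\tfrac12,\ 0\le w\le4. \tag{9}$$

Case 2.1. $g'\ge\lambda$. Then $\beta,\beta'\ge0$, and (4) and (9) give

$$\varphi^2\le\kappa(\kappa+\beta+\beta')\le(\kappa+\beta)(\kappa+\beta')\le E(g)E(g').$$

Case 2.2. $g'<\lambda\le g$. Since $g'\ge d$, we have $\lambda=\lambda^*$ and $\kappa=\frac{1+\lambda}2$. Let $q=\frac{1+g'}2=\kappa-\frac{\lambda-g'}2$, which lies in $[\frac12,\kappa]$. As $R\ge2$, we have $\kappa+\frac{\beta'}4\le q$. By (9),

$$\varphi^2\le\left(q+\tfrac\beta4\right)^2\le q(q+\beta)\le E(g')E(g).$$

Case 2.3. $g<\lambda$. Again $\lambda=\lambda^*$, so $R=1+\frac2\lambda<1+\frac2\ell$. Hence $\varphi<\frac{1+\ell}2$, and

$$\varphi^2-\xi^2<\left(\frac{1+\ell}2\right)^2-\xi^2=\frac{1+g}2\cdot\frac{1+g'}2\le E(g)E(g').$$

Each case contradicts (8). ∎

Since $1-\lambda^*<\frac13$, Propositions 1–3 together give our main result.

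**Theorem 2.** *For private locations, private triple preferences and $v_0=0$, the optimal approximation ratio of a deterministic strategyproof mechanism is exactly $\rho(d)$ for every $d\in[0,1]$. For $d\ge1-\lambda^*$, it is attained by a group strategyproof mechanism.*

### 4.3 Utility 1 for an Irrelevant Facility

In this subsection we set $v_0=1$, as in [2]. This changes the ratios but not the incentives. Inequality (1) and Lemmas 1, 3 and 4 hold with the same proofs. The following theorem is proved in the appendix.

**Theorem 3.** *Let $v_0=1$, and let locations and triple preferences be private.*

1. *Mechanism 3 with parameter $\lambda$ has ratio at most $\max\{\frac3{2-\lambda},\,1+\frac{1-d}\lambda\}$. In particular, $\lambda=d$ gives ratio at most $\frac3{2-d}$ for $d\ge\frac12$, and $\lambda=\sqrt3-1$ gives ratio at most $\frac{3+\sqrt3}2$ for $d\le\frac12$.*
2. *For $d>\frac12$, every deterministic strategyproof mechanism has ratio at least $\frac3{2-d}$.*

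## 5 Conclusions and Future Work

We determined the optimal deterministic ratio for the extension of the model of [6] to triple preferences. It is $3$ when preferences are public. When they are private, it grows from $3$ to $5$ with the required distance, and it is constant on a middle range of distances.

Three questions remain open. Mechanism 2 is only shown to be strategyproof, so the optimal group strategyproof ratio for $d<1-\lambda^*$ is undetermined. For $v_0=1$ and $d\le\frac12$, we have no matching lower bound. Finally, our lower bounds do not cover randomized mechanisms.

## A Appendix

**Proof of Lemma 3.** We drop the index $j$, and "outcome" and "option" refer to the coordinate $y_j$. We use Lemma 1 throughout: a group reporting $L(x)$ obtains an option nearest to $x$, and a group reporting $D(x)$ obtains an option farthest from $x$. In particular, $L(0)$ obtains the group's least option and $L(1)$ its greatest.

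Applied to $N$, this shows that there are a least position $a$ and a greatest position $b$. By assumption there is also a position $m\in(a,b)$. Let $\mu=\frac{a+b}2$.

Say that $S$ *forces $a$* if the outcome is $a$ whenever all members of $S$ report $L(0)$. Say that $S$ *forces $b$* if the outcome is $b$ whenever they all report $L(1)$.

*Step 1. For every partition $N=S\cup T$, either $S$ forces $a$ or $T$ forces $b$.*

Let $G(\theta,\eta)$ be the outcome when $S$ reports $\theta$ and $T$ reports $\eta$. Put $w=G(L(0),L(1))$. If $w=a$, then the greatest option of $T$ is $a$, so $S$ forces $a$. Similarly, if $w=b$, then $T$ forces $b$.

Suppose that $a<w<b$, and choose $x\in(\mu,\frac{w+b}2)$ and $x'\in(\frac{a+w}2,\mu)$. When $S$ reports $L(0)$, the options of $T$ lie in $[a,w]$ and include $a$. Hence $G(L(0),D(x'))=a$. Since $a$ is the unique position farthest from $x$, it follows that $G(D(x),D(x'))=a$.

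Symmetrically, $G(D(x),L(1))=b$, and $b$ is the unique position farthest from $x'$. So $G(D(x),D(x'))=b$, a contradiction.

*Step 2. There is no partition $N=A\cup B\cup C$, with $A$ possibly empty, such that $B\cup C$ forces $b$ while $A\cup B$ and $A\cup C$ force $a$.*

Suppose there is one. Let $G(\cdot,\cdot,\cdot)$ be the outcome as a function of the common reports of $A$, $B$ and $C$.

First choose $x\in(\mu,\frac{m+b}2)$. The position $m$ is nearer to $x$ than $b$ is, so $G(L(x),L(x),L(x))<b$. Therefore

$$m':=G(L(0),L(x),L(x))<b.$$

Also $m'\ne a$, because $B\cup C$ has the option $b$, which is nearer to $x$ than $a$ is. From now on $A$ reports $L(0)$, and we write $H(\theta,\eta)=G(L(0),\theta,\eta)$.

Next choose $x'\in(\frac{a+m'}2,\mu)$. The option $m'$ of $B\cup C$ is nearer to $x'$ than $a$ is, so $H(L(x'),L(x'))>a$. Therefore

$$w:=H(L(x'),L(1))>a.$$

Also $w\ne b$. Indeed, $B$ has the option $a$ because $A\cup B$ forces it, and $a$ is nearer to $x'$ than $b$ is.

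Finally choose $e\in(w,b)$ with $w+e>a+b$. Let $x_C=\frac{a+e}2<\mu$, and choose $x_B\in(\mu,\frac{w+e}2)$. When $B$ reports $L(1)$, the group $C$ has the option $b$, which is the unique position farthest from $x_C$. So $H(L(1),D(x_C))=b$. Consider

$$y=H(L(x_B),D(x_C)).$$

Here $B$ has the option $b$, which is nearer to $x_B$ than $a$ is, so $y\ne a$. The group $C$ has the option $a$, because $A\cup C$ forces it, so $|y-x_C|\ge x_C-a$. Together these give $y\ge e$, and hence

$$H(L(x_B),L(1))\ge e.$$

But when $C$ reports $L(1)$, the group $B$ has the option $w$. This is strictly nearer to $x_B$ than every point of $[e,b]$, contradicting Lemma 1.

*Step 3.* The set $N$ forces $b$ and the empty set does not. Let $S$ be a minimal set that forces $b$. If $|S|\ge2$, split it into nonempty sets $B$ and $C$, and put $A=N\setminus S$. Neither $B$ nor $C$ forces $b$, so by Step 1 both $A\cup C$ and $A\cup B$ force $a$. This contradicts Step 2, so $|S|=1$. ∎

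**Proof of Theorem 3.**

*Part 1.* Let $R$ be the stated maximum. Since $\lambda\ge\frac12$, we have $R\ge2$ and $R\lambda\ge1$. By symmetry let the output be $\mathbf o$. Fix a feasible $\mathbf z$, and put $\gamma=|z_1-z_2|$ and $s_i=Ru_i(\mathbf o)-u_i(\mathbf z)$. We verify (5) with the constant

$$\kappa=R-2+\gamma\in[0,R-1].$$

For agent $i$, write $h=|x_i-\frac12|$. Since $|1-z_1-z_2|\le1-\gamma$,

$$|2x_i-z_1-z_2|\le2h+1-\gamma. \tag{10}$$

Case 1. She is affected by one facility. Then $u_i(\mathbf o)\ge1$, so $s_i\ge0$. Suppose that she strictly prefers $\mathbf o$. If she dislikes the facility, then

$$s_i\ge R\left(1+h+\tfrac\lambda2\right)-\left(\tfrac32+h\right)\ge R-1.$$

If she likes it, then $s_i\ge\frac32R-2\ge R-1$.

Case 2. She has a mixed type. Then $s_i\ge R(1-\lambda)-(1+\gamma)\ge-\kappa$, because $R(2-\lambda)\ge3$.

Suppose that she weakly prefers $\mathbf o$, so that $u_i(\mathbf o)=1+\min\{2h,\lambda\}$. If $2h>\lambda$, then $s_i\ge R(1+\lambda)-2\ge R-1$. If $2h\le\lambda$, then (10) gives

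$$u_i(\mathbf z)\le1+|2x_i-z_1-z_2|\le2+2h-\gamma,$$

so $s_i\ge R(1+2h)-(2+2h-\gamma)\ge\kappa$.

Case 3. $p_{i1}=p_{i2}$, so she is indifferent. If she likes both facilities, then $u_i(\mathbf o)\ge1$ and $s_i\ge0$. If she dislikes both, then $u_i(\mathbf o)=\max\{\lambda,2h\}$. By (10), $R\lambda\ge1$ and $R\ge1+\frac{1-d}\lambda$,

$$u_i(\mathbf z)=\max\{\gamma,|2x_i-z_1-z_2|\}\le\max\{1,\,2h+1-d\}\le Ru_i(\mathbf o).$$

*Part 2.* Suppose that a strategyproof mechanism has ratio less than $Q$, where $Q<\frac3{2-d}\le3$. Take $n$ large. Since $d>\frac12$, every output has one of two *orientations*: $y_1<\frac12<y_2$ or $y_2<\frac12<y_1$.

Suppose that some agent has a report that fixes the orientation, whatever the others report. Give her that type. Give all others the type $M(0)$ in the first orientation, or $M(1)$ in the second. Each of them gets at most $1-d<\frac12$, while a feasible profile gives each of them $2$. For large $n$ the ratio exceeds $3$, a contradiction.

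Hence both orientations occur, and by Lemma 3 each facility has at most two positions. So there are exactly two outputs, $\mathbf o=(a_1,b_2)$ and $\mathbf o'=(b_1,a_2)$, with $a_j<\frac12<b_j$. Every type is $1$-determined. Consider

$$u_{M(x)}(\mathbf o)-u_{M(x)}(\mathbf o')=\sum_{j=1}^2\big(|x-a_j|-|x-b_j|\big).$$

This function increases strictly from a negative to a positive value on the interval $[a_1,b_1]\cup[a_2,b_2]$, and it is constant on either side. Let $x_0$ be its unique zero.

Both $M(x_0^+)$ and $\overline M(x_0^-)$ are limits of types that strictly prefer $\mathbf o$, and their utilities average to $1$ at every profile. Average (6) over these two choices of $\theta$, with $\eta=M(0)$ and $\mathbf z=(1,0)$. Since $u_{M(0)}(\mathbf o)\le1-d$,

$$\alpha(Q-1)\ge(1-\alpha)\big(2-Q(1-d)\big).$$

Likewise, average (7) over $\eta\in\{M(x_0^-),\overline M(x_0^+)\}$, with $\theta=M(1)$ and $\mathbf z=(0,1)$:

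$$(1-\alpha)(Q-1)\ge\alpha\big(2-Q(1-d)\big).$$

Adding the two inequalities gives $Q\ge\frac3{2-d}$, a contradiction. ∎
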